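# Bayesian Network Inference With Jointly Factorized NIN-AND Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary non-impeding noisy-AND (NIN-AND) tree models have an exact multiplicative factorization with one ternary variable per gate, so a junction tree cluster of $w$ variables can have $3^w$ states. We factorize all such models in a binary Bayesian network jointly. Given a junction tree with at most $w$ variables per cluster, exact inference then costs $\sum_{i\le t}\binom wi2^{w-i}$, up to a polynomial factor. Here $t$ is the length of the longest sequence of gates in a cluster in which each gate has a cause that the earlier ones lack. The sum never exceeds $3^w$, and it is $(2+o(1))^w$ when $t=o(w)$. On certain random two-layer networks, the cost is exponentially smaller than the junction tree of every factorization that treats families separately. Under the Strong Exponential Time Hypothesis, the exponential base is optimal for every fixed positive bound on $t/w$.

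## 1 Introduction

A Bayesian network (BN) has one conditional probability table (CPT) per variable, and the table of an effect grows exponentially with the number of its causes. Causal independence models such as noisy-OR (Pearl, 1988) need only one parameter per cause. NIN-AND tree models (Xiang and Jia, 2007) keep this economy while letting causes reinforce or undermine each other at several levels.

These models can also speed up inference. Multiplicative factorizations (MFs) were developed for noisy-MAX (Takikawa and D'Ambrosio, 1999; Madsen and D'Ambrosio, 2000), and rank-one decompositions for other tables (Savicky and Vomlel, 2007). Xiang (2012a) proved that every binary NIN-AND tree model has an exact MF with one ternary auxiliary variable per gate. A cluster of $w$ variables in the resulting junction tree (JT) has up to $3^w$ states. Later methods include an MF for multi-valued models (Xiang and Jin, 2017), de-causalization and trans-causalization (Xiang and Loker, 2018; 2022). All these methods are *local*: each CPT is rewritten separately, with its own auxiliary variables.

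This work strengthens Xiang's theorem to a *joint MF*, which exploits causes shared by different gates. Call the *height* of a JT the greatest length $t$ of a sequence of gates in one cluster, each having an upstream cause that the earlier ones lack. Define

$$S(w,t)=\sum_{i=0}^{t}\binom wi2^{w-i},\qquad
\gamma(\tau)=\begin{cases}\dfrac{2^{1-\tau}}{\tau^{\tau}(1-\tau)^{1-\tau}}&0<\tau\le 1/3,\\[2mm] 3&1/3\le\tau\le1.\end{cases}$$

The function $\gamma$ increases from 2 to 3. For instance, $\gamma(0.01)\approx2.10$ and $\gamma(0.1)\approx2.58$. For binary BNs whose multi-parent families are NIN-AND tree models, we prove the following.

(a) The joint MF is exact on every JT of Xiang's MF, and it enlarges no cluster (Theorem 1).

(b) Given such a JT, all posterior marginals are computed with $S(w,t)$ operations, up to a polynomial factor. If $t\le\tau w$, then $S(w,t)\le\gamma(\tau)^w$ (Theorem 2).

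(c) No local factorization achieves this. On suitable sparse random two-layer networks with $k$ negative single-gate findings, the joint MF costs $(2+\varepsilon)^k$ times a polynomial. Every JT of every local factorization has a cluster of at least $(3-\varepsilon)^k$ states (Theorem 3 and Corollary 1).

(d) Under the Strong Exponential Time Hypothesis (SETH), no exact algorithm improves the base $\gamma(\tau)$, for any $\tau$ (Theorem 4).

The gain requires gates in a cluster to share causes. By (d) with $\tau=1$, some such condition is unavoidable under SETH.

Discarding terms of an inclusion–exclusion sum by ordering its sets is a classical idea (Whitney, 1932; Dohmen, 2000). Pruned sums of this kind are used algorithmically by Iwama (1989) and Björklund et al. (2010). Signed sums over findings go back to Quickscore (Heckerman, 1989), and Sæther et al. (2015) exploit overlap among clauses when counting along a tree. Our contribution is to carry out such pruning inside an arbitrary JT, for nested gates, at the optimal exponential cost. The lower bound uses variable grouping (Lokshtanov et al., 2018) and polynomial interpolation (Valiant, 1979; Curticapean and Marx, 2016).

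Sec. 2 gives the background. The joint MF is introduced for one cluster in Sec. 3 and for a JT in Sec. 4, and Sec. 5 proves it sound. Sec. 6 covers propagation. Sec. 7 compares it with local factorizations, and Sec. 8 proves optimality.

## 2 NIN-AND Tree Causal Models and Their Local MF

All BN variables take values in $\{0,1\}$. A cause is *active* if its value is 1.

An NIN-AND tree over an effect $e$ is a tree of gates. Each gate has at least two inputs, which are causes of $e$ or other gates. Each cause of $e$ occurs once and has a single-causal probability $p_c\in[0,1]$. The last gate, called the *output gate*, feeds $e$. Gates are *direct* or *dual*, and as in (Xiang, 2012a) adjacent gates have opposite types. We write $C_g$ for the set of all causes upstream of gate $g$.

To obtain the CPT, delete the inactive causes and the gates left without upstream causes. A remaining cause succeeds with probability $p_c$. The success probability of a direct gate is the product of those of its remaining inputs. The failure probability of a dual gate is the product of those of its remaining inputs. The probability of $e=1$ is the success probability of the output gate, or 0 if that gate was deleted.

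An *NIN-AND tree modeled BN* (NATBN) is a BN, over a set $V$ of variables, in which every multi-parent family has such a model.

The MF of Xiang (2012a) makes each gate an auxiliary variable with states $0,1,2$. We use the same name for the gate and its variable. Each multi-parent family is replaced by its undirected tree of gates, and the directions of all other links are dropped. The resulting graph is denoted $D^+$.

The link from a cause $c$ into a gate has value 1 if $c=0$. If $c=1$, its values in gate states $0,1,2$ are $q_c,1,0$, where $q_c=p_c$ for a direct gate and $q_c=1-p_c$ for a dual gate. Each gate $g$ also has one *outgoing link*, to a gate or effect $y$. Its potential $f_g(y,s)$, where $s$ is the state of $g$, is given in Table 1.

Table 1: Potential $f_g(y,s)$ of the outgoing link of $g$

| $y$ | $s=0$ | $s=1$ | $s=2$ |
|---|---|---|---|
| gate in state 0 | −1 | 1 | 1 |
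| gate in state 1 | 0 | 1 | 0 |
| gate in state 2 | 0 | 0 | 1 |
| $e=0$, $g$ direct | −1 | 1 | 1 |
| $e=1$, $g$ direct | 1 | 0 | −1 |
| $e=0$, $g$ dual | 1 | 0 | 0 |
| $e=1$, $g$ dual | −1 | 1 | 0 |

Theorems 1–3 of (Xiang, 2012a) state that the product of the link potentials of a family, summed over its gates, is its CPT. Let $F$ consist of all link potentials, priors and single-parent CPTs. Then for every assignment $v$ of $V$,

$$P(v)=\sum_{\text{gate states}}\ \prod_{f\in F}f.\tag{1}$$

The following properties are read directly from the potentials.

- **(P1)** The link from an inactive cause has value 1 in every state of its gate.
- **(P2)** If $g$ feeds a gate $y$, then $\sum_s f_g(y,s)=1$ in every state of $y$.
- **(P3)** A link into a gate in state 2 has value 0, unless the input is an inactive cause or a gate in state 2.

A JT of $D^+$ is a tree of clusters of variables. Every variable and every link lies in some cluster, and the clusters containing any given variable form a subtree. Its *width* $w$ is the largest number of variables in a cluster.

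## 3 Joint MF of Gates in One Cluster

Consider $k$ direct single-gate models over the same causes, with all effects false. Let $U_j$ be the product of the single-causal probabilities of the active causes in model $j$. Let $I$ be 1 if all causes are inactive and 0 otherwise. The local MF expands the likelihood

$$\prod_{j=1}^k(-U_j+1+I)$$

into $3^k$ terms, where state 2 selects $I$. But if $I=1$, every factor equals 1. So once a factor has contributed $I$, the later factors need not be expanded. This leaves $2^{k+1}-1$ terms.

To generalize, fix a linear order $\prec$ on all gates of the NATBN in which *every gate precedes the gates upstream of it*.

**Definition 1** *Let $x$ be an assignment of a cluster $X$. For a gate $g$, put*

$$Z_x(g)=\bigcup\{C_h: h\text{ is a gate in }X,\ h\prec g,\ x_h=2\}.$$

*A gate $g\in X$ is **covered** in $x$ iff $C_g\subseteq Z_x(g)$. The assignment is **admissible** iff every covered gate has state 2. The set of admissible assignments is $\Omega_X$.*

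Whether $g$ is covered depends only on the states of gates that precede it.

**Definition 2** *The **height** of a cluster is the greatest length of a sequence $g_1,\dots,g_t$ of its gates, in any order, such that $C_{g_i}\not\subseteq\bigcup_{j<i}C_{g_j}$ for all $i$. The height of a JT is the greatest height of its clusters.*

Prop. 1 bounds the number of admissible assignments by the height.

**Proposition 1** *If $X$ has at most $w$ variables and height at most $t$, then $|\Omega_X|\le S(w,t)$. If $t\le\tau w$ with $0<\tau\le1$, then $S(w,t)\le\gamma(\tau)^w$.*

Proof: Call a gate *fresh* in $x\in\Omega_X$ if it has state 2 and is not covered. Listed in the order $\prec$, the fresh gates form a sequence as in Def. 2. Hence there are at most $t$ of them.

A covered gate adds no cause to the unions in Def. 1. Thus $Z_x(g)$ is the union of $C_h$ over the fresh gates $h\prec g$, and the set of fresh gates determines the set of covered gates. Every other variable of $X$ has value 0 or 1. So at most $\binom wi2^{w-i}$ admissible assignments have exactly $i$ fresh gates. This proves the first claim.

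For $0<\lambda\le1$ and $t\le\tau w$,

$$S(w,t)\le\lambda^{-\tau w}\sum_{i=0}^w\binom wi\lambda^i2^{w-i}=\big(\lambda^{-\tau}(2+\lambda)\big)^w.$$

Take $\lambda=2\tau/(1-\tau)$ if $\tau\le1/3$, and $\lambda=1$ otherwise. □

## 4 Joint MF of NIN-AND Tree Modeled BNs

In a JT, a gate can be covered in some clusters and not in others. Simply deleting the inadmissible assignments would change the sum (1). We therefore give each cluster its own *copy* of each of its gates, and allow the copies to differ in one controlled way.

Assign each potential in $F$ to a cluster containing its variables. The cluster that receives the outgoing link of $g$ is the *home* $H_g$ of $g$. The clusters containing $g$ form a subtree, which we regard as rooted at $H_g$.

The *joint MF* is obtained as follows.

1. Each cluster $X$ has the domain $\Omega_X$.

2. The cluster potential $\psi_X(x)$ is the product of the potentials assigned to $X$, evaluated at $x$, with one exception. If $X=H_g$ and $g$ is covered in $x$, the factor $f_g(y,x_g)$ is replaced by $\sum_s f_g(y,s)$.

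3. For adjacent clusters $X,Y$, the edge potential $\chi_{XY}(x,y)$ is 1 if the assignments $x,y$ are *compatible*, and 0 otherwise. They are compatible if they agree on $X\cap Y\cap V$ and every gate $g\in X\cap Y$ obeys the following rule. If $X$ is nearer to $H_g$ than $Y$ is, then

$$y_g=\begin{cases}2&\text{if $g$ is covered in }y,\\ x_g&\text{otherwise.}\end{cases}\tag{2}$$

   If $Y$ is nearer, the roles of $x$ and $y$ are exchanged.

Thus the state of a gate travels outward from its home, and changes to 2 when it enters a cluster where the gate is covered. Different gates can travel along the same edge in opposite directions.

For an assignment $v$ of $V$, the *marginalized product* is

$$W(v)=\sum_{(x^X)}\ \prod_X\psi_X(x^X)\prod_{XY}\chi_{XY}(x^X,x^Y).$$

The sum ranges over all choices of one $x^X\in\Omega_X$ per cluster that agree with $v$.

## 5 Soundness of Joint MF

We show that $W(v)=P(v)$ by introducing rule (2) for one gate at a time. Fix $v$, and list the gates as $g_1\prec\dots\prec g_m$.

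**Definition 3** *Let $0\le j\le m$, and let $r$ give each gate $g$ a **raw state** $r_g\in\{0,1,2\}$. The copies at **stage** $j$ are defined gate by gate in the order $\prec$.*

1. *For $g\in\{g_1,\dots,g_j\}$, proceed outward from $H_g$. The copy in a cluster where $g$ is covered is 2. Otherwise, the copy in $H_g$ is $r_g$, and the copy in any other cluster equals the one in its neighbor toward $H_g$.*
2. *For every later gate $g$, all copies equal $r_g$.*

*The **term** of $r$ is the product of all potentials in $F$, evaluated as follows. Variables in $V$ take their values from $v$. The outgoing link of $g$ uses $r_g$ as the state of $g$. A link into $g$ uses the copy of $g$ in the cluster to which that link is assigned. The sum of the terms over all $r$ is $W_j$.*

Lemma 1 identifies the first and last stages.

**Lemma 1** *$W_0=P(v)$ and $W_m=W(v)$.*

Proof: The first equality is Eqn. (1).

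At stage $m$, every $r$ produces cluster assignments that are admissible and compatible. Conversely, fix admissible and compatible assignments $(x^X)$ that agree with $v$. By induction along $\prec$, a vector $r$ produces them iff $r_g=x^{H_g}_g$ for every gate $g$ that is not covered at its home. The raw states of the other gates are free. Each free $r_g$ enters the term only through the outgoing link of $g$. Summing over it gives exactly the replacement in step 2 of Sec. 4. □

Lemma 2 shows that state 2 certifies inactivity at every stage.

**Lemma 2** *Suppose that the term of $r$ at some stage is nonzero. If any copy of a gate $h$ is 2, then all causes in $C_h$ are inactive.*

Proof: First suppose $r_h=2$. Every copy of $h$ is either $r_h$ or 2, so all of them are 2. By (P3), every cause input of $h$ is inactive and every gate input has raw state 2. Repeating the argument upstream shows that all of $C_h$ is inactive.

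For the general case, use induction along $\prec$. If a copy of $h$ is 2 but $r_h\ne2$, then $h$ is covered in some cluster. So $C_h$ lies in a union of sets $C_{h'}$, where each $h'\prec h$ has a copy equal to 2. All causes in these sets are inactive by the inductive assumption. □

Prop. 2 shows that consecutive stages have the same sum.

**Proposition 2** *For $1\le j\le m$, $W_j=W_{j-1}$.*

Proof: Let $g=g_j$, and fix the raw states of $g_1,\dots,g_j$. This fixes all copies of $g_1,\dots,g_{j-1}$, identically at both stages. Hence it fixes the set of clusters in which $g$ is covered. At both stages, all copies of gates after $g$ equal their raw states. So only the copies of $g$ can differ. We compare the two sums over the remaining raw states.

*Case 1: $g$ is covered in no cluster.* The copies of $g$ agree as well, so the terms are identical.

*Case 2: $g$ is covered in some cluster, and some $c\in C_g$ is active.* Then $c\in C_h$ for a gate $h\prec g$ that has a copy equal to 2 at both stages. By Lemma 2, all terms of both sums are zero.

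*Case 3: $g$ is covered in some cluster, and all of $C_g$ is inactive.* Let $A$ be the set of gates strictly upstream of $g$. They all follow $g$ in the order, so their raw states are among those being summed, and they influence no copy of any other gate.

Let $\Pi$ be the product of the links into gates of $A\cup\{g\}$. The copies of $g$ and the raw states of $A$ occur only in $\Pi$. By (P1), all cause links in $\Pi$ equal 1. The remaining factors of $\Pi$ are the outgoing links of the gates in $A$.

Sum out the raw states of $A$, taking each gate after all gates upstream of it. At its turn, a gate occurs only in its own outgoing link. By (P2), that link sums to 1, whatever the state at its other end. Hence $\Pi$ sums to 1 at both stages. All factors outside $\Pi$ are the same at both stages, so the two sums agree. □

Lemma 1 and Prop. 2 together give soundness.

**Theorem 1** *For every binary NATBN and every JT of $D^+$, the marginalized product of the joint MF satisfies $W(v)=P(v)$ for all assignments $v$ of $V$.*

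Proof: $W(v)=W_m=\dots=W_0=P(v)$. □

## 6 Compiling Joint MFs for Propagation

Multiplying by an edge potential as a dense matrix would square the cost. We arrange for all edge potentials to be sparse.

Between adjacent clusters $X$ and $Y$, insert a chain that removes the variables of $X\setminus Y$ one at a time, and then adds those of $Y\setminus X$ one at a time. Every new cluster is a subset of an old one, so the width and height are unchanged. The number of clusters grows by a factor $O(w)$. We build the joint MF on this JT.

**Lemma 3** *Let $X\subseteq Y$ be adjacent clusters with $|Y\setminus X|\le1$. Given $x\in\Omega_X$ and a value for the variable in $Y\setminus X$, if any, at most one $y\in\Omega_Y$ has that value and is compatible with $x$. It can be found, or shown not to exist, in polynomial time.*

Proof: Let $x,y$ be compatible. We first show, by induction along $\prec$, that

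$$Z_x(g)\subseteq Z_y(g)\quad\text{for every gate }g.\tag{3}$$

Take a gate $h\in X$ with $h\prec g$ and $x_h=2$. If $y_h=2$, then $C_h\subseteq Z_y(g)$. If $y_h\ne2$, rule (2) forces $Y$ to be nearer to $H_h$, and $h$ to be covered in $x$. Then $C_h\subseteq Z_x(h)\subseteq Z_y(h)\subseteq Z_y(g)$, by the inductive assumption. This proves (3).

Now let $g$ be a gate in $X$. If $g$ is covered in $y$, then $y_g=2$ by admissibility. Otherwise, by (3), it is not covered in $x$ either, and rule (2) gives $y_g=x_g$ in either direction. Since coverage depends only on earlier gates, this determines $y$ gate by gate. The one candidate is then tested for admissibility and compatibility. □

Theorem 2 gives the cost of inference. Throughout, $L$ denotes the size of the input, including the JT.

**Theorem 2** *Let a binary NATBN be given with a JT of $D^+$ of width $w$ and height $t$. The probability of any evidence, and all posterior marginals if that probability is positive, can be computed exactly with $S(w,t)\,L^{O(1)}$ arithmetic operations. If $t\le\tau w$ with $0<\tau\le 1$, this is at most $\gamma(\tau)^wL^{O(1)}$.*

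Proof: List $\Omega_X$ by branching on the variables of $X\cap V$ and then on the gates in the order $\prec$. A covered gate has one branch, and any other gate has three. No branch is a dead end, so this takes polynomial time per assignment. The height need not be known. Store the assignments in a trie and evaluate $\psi_X$ on them.

By Lemma 3, an edge potential whose smaller cluster is $X$ has at most $3|\Omega_X|$ nonzero entries. They are listed in time $|\Omega_X|L^{O(1)}$.

Enter each observation as an indicator factor in one cluster. Then compute the division-free messages (Shafer and Shenoy, 1990)

$$\mu_{X\to Y}(y)=\sum_{x\in\Omega_X}\chi_{XY}(x,y)\,\psi_X(x)\prod_{X'\ne Y}\mu_{X'\to X}(x),$$

where $X'$ ranges over the neighbors of $X$. Only nonzero entries of $\chi_{XY}$ are visited.

For a variable $u\in X\cap V$, multiply $\psi_X$ by all incoming messages and sum over the assignments with a given value of $u$. By Theorem 1, the result is the joint probability of that value and the evidence. Prop. 1 gives the stated bounds. □

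With rational parameters, all intermediate numbers have polynomial length. Indeed, each is a sum of at most $2^{L^{O(1)}}$ products that use each potential at most once. So the bounds also hold for running time.

One more saving is used in Sec. 7. *If a direct output gate $g$ has its effect observed true, all assignments with $g=1$ can be omitted.* To see this, consider compatible assignments in which some copy of $g$ is 1. By rule (2), the home copy is 1, so $g$ is not covered at home. The home potential then contains the factor $f_g(1,1)=0$.

**Remark (multi-valued models).** In a multi-valued model (Xiang, 2012b), the effect has values $0,\dots,\eta$. Each $P(e\ge i\mid\text{causes})$, $i\geq 1$, follows the rule of Sec. 2 with its own single-causal probabilities. Replace state 0 by states $0_1,\dots,0_\eta$, and use the binary cause and gate links on each triple $(0_i,1,2)$, with zeros elsewhere. Let $R_i$ be the row of Table 1 for $e=1$, placed on that triple. Let $R_0$ be the indicator of state 1, and let $R_{\eta+1}=0$. With $R_i-R_{i+1}$ as the row for $e=i$, Eqn. (1) follows from the binary case, and (P1)–(P3) still hold. Theorem 1 and Lemma 3 use nothing else about the potentials. The count in Prop. 1 then gives at most $\sum_{i\le t}\binom ki(\eta+1)^{k-i}$ joint states for $k$ gates of height $t$. The rest of the paper concerns binary models.

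## 7 Efficiency Improvement

We compare the joint MF with all local factorizations on *two-layer networks*. Such a network has $n$ independent root causes and $k$ observed effects, called *findings*. Each finding is modeled by one direct gate, with single-causal probabilities strictly between 0 and 1. The network is *$\ell$-joined* if there is a link between every set of $\ell$ causes and every set of $\ell$ findings.

**Definition 4** *A **local factorization** writes the likelihood of each finding as a product of real potentials, summed over finite auxiliary variables. The auxiliary variables belong to that finding alone, and its potentials involve only them and its causes. A JT of the factorization is any JT in which each potential and each prior lies in a cluster. The **size** of a cluster is the product of the domain sizes of its variables.*

A local factorization may depend on the evidence and may use any number of auxiliary variables. The definition includes moralization and the local methods cited in Sec. 1. State space size is also the measure of JTs used in (Xiang, 2012a).

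**Theorem 3** *Consider an $\ell$-joined two-layer network with $\ell\le k$ and $n\ge8k$.*

1. *If all findings are false, inference with the joint MF takes $S(k,2\ell-1)L^{O(1)}$ operations. Every JT of every local factorization has a cluster of size at least $3^{k-2\ell}$.*
2. *If all findings are true, the corresponding bounds are $\sum_{i<2\ell}\binom kiL^{O(1)}$ and $2^{k-2\ell}$.*

Proof: For the upper bounds, use a path of clusters, each consisting of all $k$ gates and one variable of $V$. Suppose that a sequence as in Def. 2 has length $2\ell$. Choose $c_i\in C_{g_i}\setminus\bigcup_{j<i}C_{g_j}$. The distinct causes $c_{\ell+1},\dots,c_{2\ell}$ have no link to $g_1,\dots,g_\ell$, a contradiction. So the height is less than $2\ell$. Each cluster has at most $2S(k,2\ell-1)$ admissible assignments, and the algorithm of Theorem 2 applies. If all findings are true, state 1 is omitted, so the fresh gates determine all gate states.

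For the lower bounds, take any JT of a local factorization. Assign each cause to one cluster containing it. Choose a cluster $Q$ whose removal leaves components with at most $n/2$ assigned causes each. If $Q$ contains $2k$ causes, its size is at least $4^k$ and we are done.

Otherwise, at least $3n/4$ causes lie outside $Q$, and each occurs in just one component. Divide the components into two sides, each with at least $n/4$ of these causes. If some component has $n/4$ of them or more, it forms one side. If none does, add components to one side until it first reaches $n/4$. In both cases that side has at most $n/2$, which leaves enough for the other. Call the two sets of causes $A$ and $B$.

Fewer than $\ell$ findings have at most one cause in $A$. Indeed, $\ell$ such findings would have no link to at least $n/4-\ell\ge\ell$ causes. The same holds for $B$. So at least $k-2\ell$ findings have two causes in $A$ and two in $B$.

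Take such a finding, and set all causes except these four to 0. Its likelihood becomes a $4\times4$ matrix. Each of its auxiliary variables outside $Q$ occurs on only one side. Hence the matrix is a sum of matrices of rank at most one, one for each joint state of its auxiliary variables in $Q$. The number of these joint states is therefore at least the rank of the matrix.

Put $\mathbf 1=(1,1,1,1)^{\top}$ and $\mathbf i=(1,0,0,0)^{\top}$. Put $\mathbf u_A=(1,p,p',pp')^{\top}$, where $p,p'$ are the single-causal probabilities of the two causes in $A$, and define $\mathbf u_B$ likewise. For a false and a true finding, respectively, the matrix is

$$\mathbf 1\mathbf 1^{\top}-\mathbf u_A\mathbf u_B^{\top}+\mathbf i\mathbf i^{\top}\qquad\text{and}\qquad\mathbf u_A\mathbf u_B^{\top}-\mathbf i\mathbf i^{\top}.$$

Since $pp'\ne p$, the vectors $\mathbf 1,\mathbf u_A,\mathbf i$ are linearly independent, and so are $\mathbf 1,\mathbf u_B,\mathbf i$. The ranks are therefore 3 and 2. Different findings have disjoint auxiliary variables, so their contributions to the size of $Q$ multiply. □

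Corollary 1 applies the theorem to random networks. Let $n=8k$, and include each cause–finding link independently with probability $\rho$. Add arbitrary links, if necessary, so that each finding has two causes.

**Corollary 1** *For every $0<\varepsilon<1$ there is a constant $d$ such that the bounds in Table 2 hold with probability tending to 1 as $k\to\infty$.*

Table 2: Bounds for random two-layer networks

| $\rho$ | Findings | Joint MF: operations at most $L^{O(1)}$ times | Any local factorization: largest cluster at least |
|---|---|---|---|
| $d/k$ | false | $(2+\varepsilon)^k$ | $(3-\varepsilon)^k$ |
| $d/k$ | true | $(1+\varepsilon)^k$ | $(2-\varepsilon)^k$ |
| $1/2$ | false | $2^kk^{O(\log k)}$ | $3^k/k^{O(1)}$ |
| $1/2$ | true | $k^{O(\log k)}$ | $2^k/k^{O(1)}$ |

Proof: Adding links keeps a network $\ell$-joined. So the network fails to be $\ell$-joined with probability at most

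$$\binom k\ell\binom{8k}\ell(1-\rho)^{\ell^2}\le\Big(8(k/\ell)^2\exp(2-\rho\ell)\Big)^{\ell}.$$

This is at most $\exp(-\ell)$ whenever $\rho\ell\ge3+\ln(8k^2/\ell^2)$.

For $\rho=1/2$, take $\ell=\lceil4\ln k\rceil+11$ and apply Theorem 3.

For $\rho=d/k$, take $\ell=\lceil\alpha k\rceil$ and $d=(3+\ln(8/\alpha^2))/\alpha$, with $\alpha>0$ small. For large $k$ we have $2\ell\le3\alpha k$. Prop. 1 then gives

$$S(k,2\ell-1)\le\gamma(3\alpha)^k,\qquad\sum_{i<2\ell}\binom ki\le2^{2\ell-k}S(k,2\ell-1)\le\big(2^{3\alpha-1}\gamma(3\alpha)\big)^k.$$

The lower bounds are at least $3^{(1-3\alpha)k}$ and $2^{(1-3\alpha)k}$. As $\alpha\to0$, these four bases tend to $2,1,3,2$. □

In the first two rows, the expected number of causes per finding is bounded by a constant, so the gain occurs in sparse networks. In the last row, the joint MF is quasi-polynomial while every local factorization has an exponential JT.

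## 8 Optimality of the Base

SETH (Impagliazzo and Paturi, 2001) asserts that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$. Theorem 4 shows that, under SETH, Theorem 2 has the best base among all exact algorithms.

**Theorem 4** *Assume SETH, and fix $0<\tau\le1$ and $0<\varepsilon<1$. Consider binary NATBNs with rational parameters, each given with a JT of $D^+$ of width $w$ and height at most $\tau w$. No algorithm computes the exact probability of evidence on all these inputs in time $(\gamma(\tau)-\varepsilon)^wL^{O(1)}$. This holds even if the JT is a path and every NIN-AND tree has one gate.*

Proof: Suppose that such an algorithm exists. Let $\sigma=\min(\tau,1/3)$. For a large integer $B$, put

$$r=\lfloor\sigma B\rfloor-2,\qquad b=\Big\lfloor\log_2\Big(\tbinom Br2^{B-r}\Big)\Big\rfloor.$$

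By Stirling's formula, $b/B\to\log_2\gamma(\tau)$. Fix $B$ and $\delta>0$ such that $r\ge1$ and

$$(\gamma(\tau)-\varepsilon)^B\le2^{(1-\delta)b}.\tag{4}$$

Now fix any $q$, and take a $q$-CNF formula with $n$ variables and no repeated clauses. Divide its variables into $m=\lceil n/b\rceil$ groups of size $b$, adding unused variables if necessary. We count its satisfying assignments.

*Blocks.* For each group, create a *block* of $B$ direct single-gate models, numbered $1,\dots,B$, with all effects observed false. Their causes are introduced below. Each such cause belongs to one block and has a *type* $R$, an $r$-element subset of $\{1,\dots,B\}$. It is an input of gate $j$ of its block iff $j\notin R$, with single-causal probability $p_j=2^{-2^j}$.

Let $s\in\{0,1,2\}^B$ be a state of the gates of a block. In the local MF, their outgoing links contribute $\mathrm{sgn}(s)=(-1)^{|\{j:s_j=0\}|}$. The links of an inactive cause contribute 1. Those of an active cause of type $R$ contribute

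$$z_R(s)=\begin{cases}\prod_{j\notin R,\ s_j=0}p_j&\text{if }\{j:s_j=2\}\subseteq R,\\ 0&\text{otherwise.}\end{cases}$$

Call $s$ *regular* if exactly $r$ of its entries are 2. The vector $z(s)=(z_R(s))_R$ has exactly one nonzero coordinate iff $s$ is regular. In that case, the index of this coordinate gives the positions of the 2s. Its value gives the positions of the 0s, because the numbers $2^j$ have distinct subset sums. Hence a regular state shares its vector with no other state. There are $\binom Br2^{B-r}\ge2^b$ regular states. Choose $2^b$ of them as *codes* for the assignments of the group.

*Constraints.* For each block, define a constraint $G(s)$ equal to $\mathrm{sgn}(s)$ if $s$ is a code, and 0 otherwise. For each clause, define a constraint on the at most $q$ blocks that hold its variables. It equals 1 if all their states are codes and the encoded assignment satisfies the clause, and 0 otherwise. Let $M$ be the number of constraints. The number of satisfying assignments is

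$$\sum_{s^1,\dots,s^m}\ \prod_{i=1}^m\mathrm{sgn}(s^i)\prod_GG.\tag{5}$$

Since codes are identified by their vectors, each $G$ is a function of the vectors $z(s^i)$ of its blocks. By interpolation on this finite set of points, $G$ equals a rational polynomial in their coordinates. Up to renaming, only finitely many polynomials are needed, and they depend only on $q$ and $B$. Let the integers $K\ge2$ and $\Lambda\ge1$ bound their degrees and the absolute values of their coefficients. Write $G=G^+-G^-$, separating the monomials with positive and negative coefficients.

*Gadgets.* For each constraint $G$, create $K$ new root causes of each type in each of its blocks, with uniform priors. Let $n_G$ be their number. To each monomial of $G$, associate one assignment $\alpha$ of these roots, in which the number of active causes of each block and type is the corresponding exponent. Distinct monomials receive distinct assignments.

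Let $\lambda\in[0,1]$. If $\alpha$ is associated with a monomial of coefficient $\beta$, put $\omega(\alpha)=\beta/\Lambda$ for $\beta>0$, and $\omega(\alpha)=\lambda|\beta|/\Lambda$ for $\beta<0$. Put $\omega(\alpha)=0$ for all other assignments.

We realize $\omega$ as a likelihood. Give each root a single-parent child equal to its negation. For every assignment $\alpha$, add a variable $o_\alpha$ that is true iff the roots differ from $\alpha$. It is an OR of roots and negated roots, that is, a dual gate with all single-causal probabilities equal to 1. Give $o_\alpha$ a single-parent child, observed true, which is true with probability 1 if $o_\alpha=1$ and with probability $\omega(\alpha)$ otherwise. The likelihood of these observations is exactly $\omega$.

Fix the states of the block gates. Summing out the gadget, together with its links into those gates, gives

$$2^{-n_G}\Lambda^{-1}(G^++\lambda G^-).$$

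Therefore the probability of all the evidence is

$$P_\lambda=\kappa\sum_{s^1,\dots,s^m}\ \prod_{i=1}^m\mathrm{sgn}(s^i)\prod_G(G^++\lambda G^-),\qquad\kappa=\prod_G2^{-n_G}\Lambda^{-1}.$$

This is a polynomial in $\lambda$ of degree at most $M$. We obtain it from $M+1$ calls to the algorithm, with $\lambda=0,1/M,\dots,1$. Its value at $\lambda=-1$, divided by $\kappa$, is the count (5).

*Width and height.* Use a path of clusters. Each contains all $mB$ block gates, together with either one block effect or all variables and gates of one gadget. This is a JT of $D^+$ with $mB\le w\le mB+c$, where $c$ depends only on $q$ and $B$.

A cause of a block misses only $r$ gates of that block. So any $r+1$ of these gates together have all causes of the block as inputs. A sequence as in Def. 2 thus contains at most $r+1$ gates from each block. For $m\ge c$, the height is at most

$$m(r+1)+c\le m(\sigma B-1)+c\le\tau w.$$

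*Time.* For fixed $q$, both $M$ and $L$ are polynomial in $n$. By Eqn. (4), the total time is

$$(\gamma(\tau)-\varepsilon)^{mB+c}\,n^{O(1)}\le2^{(1-\delta)n}n^{O(1)}.$$

Since $\delta$ does not depend on $q$, this contradicts SETH. □

By the chain rule, the probability of evidence is a product of posterior marginals in the same network. The lower bound therefore applies to posterior marginals as well.

## 9 Conclusion

We have extended the exact MF of binary NIN-AND tree models to a joint factorization of the whole network. On a given JT of width $w$ and height $t$, it reduces the bound on inference cost from $3^w$ to $S(w,t)$, up to polynomial factors. On the random two-layer networks of Sec. 7, no JT of a local factorization matches this cost. Under SETH, no exact algorithm has a smaller base for any fixed positive bound on $t/w$. The results are theoretical and take the JT as given. Finding JTs that are good in both width and height, and measuring the gain on networks from applications, remain open.

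## References

A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. 2010. Trimmed Moebius inversion and graphs of bounded degree. *Theory of Computing Systems*, 47(3):637–654.

R. Curticapean and D. Marx. 2016. Tight conditional lower bounds for counting perfect matchings on graphs of bounded treewidth, cliquewidth, and genus. In *Proc. 27th ACM-SIAM Symp. on Discrete Algorithms*.

K. Dohmen. 2000. Improved inclusion-exclusion identities via closure operators. *Discrete Mathematics and Theoretical Computer Science*, 4:61–66.

D. Heckerman. 1989. A tractable inference algorithm for diagnosing multiple diseases. In *Proc. 5th Conf. on Uncertainty in Artificial Intelligence*.

R. Impagliazzo and R. Paturi. 2001. On the complexity of k-SAT. *J. Computer and System Sciences*, 62(2):367–375.

K. Iwama. 1989. CNF satisfiability test by counting and polynomial average time. *SIAM J. Computing*, 18(2):385–391.

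D. Lokshtanov, D. Marx, and S. Saurabh. 2018. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Trans. Algorithms*, 14(2).

A.L. Madsen and B. D'Ambrosio. 2000. A factorized representation of independence of causal influence and lazy propagation. *Inter. J. Uncertainty, Fuzziness and Knowledge-Based Systems*, 8(2):151–166.

J. Pearl. 1988. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann.

S.H. Sæther, J.A. Telle, and M. Vatshelle. 2015. Solving #SAT and MaxSAT by dynamic programming. *J. Artificial Intelligence Research*, 54:59–82.

P. Savicky and J. Vomlel. 2007. Exploiting tensor rank-one decomposition in probabilistic inference. *Kybernetika*, 43(5):747–764.

G. Shafer and P.P. Shenoy. 1990. Probability propagation. *Annals of Mathematics and Artificial Intelligence*, 2:327–351.

M. Takikawa and B. D'Ambrosio. 1999. Multiplicative factorization of noisy-max. In *Proc. 15th Conf. on Uncertainty in Artificial Intelligence*, pages 622–630.

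L.G. Valiant. 1979. The complexity of enumeration and reliability problems. *SIAM J. Computing*, 8(3):410–421.

H. Whitney. 1932. A logical expansion in mathematics. *Bull. American Mathematical Society*, 38:572–579.

Y. Xiang. 2012a. Bayesian network inference with NIN-AND tree models. In *Proc. 6th European Workshop on Probabilistic Graphical Models*.

Y. Xiang. 2012b. Non-impeding noisy-AND tree causal models over multi-valued variables. *Inter. J. Approximate Reasoning*, 53(7):988–1002.

Y. Xiang and N. Jia. 2007. Modeling causal reinforcement and undermining for efficient CPT elicitation. *IEEE Trans. Knowledge and Data Engineering*, 19(12):1708–1718.

Y. Xiang and Y. Jin. 2017. Efficient probabilistic inference in Bayesian networks with multi-valued NIN-AND tree local models. *Inter. J. Approximate Reasoning*, 87:67–89.

Y. Xiang and D. Loker. 2018. De-causalizing NAT-modeled Bayesian networks for inference efficiency. In *Proc. 31st Canadian Conf. on Artificial Intelligence*.

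Y. Xiang and D. Loker. 2022. Trans-causalizing NAT-modeled Bayesian networks. *IEEE Trans. Cybernetics*, 52(5).
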